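\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\bp{\noindent{\bf Proof.}\ }
\def\ep{\hfill $\Box$\medskip}
\def\PP{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\C{{\cal C}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Large deviations under regular bandwidth allocations:\\ insensitivity characterizes the gradient property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandwidth-sharing networks with Poisson arrivals under allocations that are bounded, scale invariant and regular, a continuity condition met by Proportional fairness on every convex capacity set. We prove that the large deviations of the stationary measure are insensitive at all small loads if and only if the logarithm of the allocation is a gradient. In the gradient case we obtain stability and an explicit rate function for all flow size distributions with finite mean, at every load for which this function is positive. Neither monotonicity nor convexity is needed. On a convex capacity set, we deduce that Proportional fairness is the only regular allocation with insensitive large deviations at all interior loads. We also show that at these loads no state-dependent policy has a better worst-case overflow exponent, in any monotone norm.
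\end{abstract}

\section{Introduction}

Consider a network whose bandwidth is shared by $N$ classes of flows. Class-$i$ flows arrive as a Poisson process of rate $\lambda_i>0$, and their sizes have a distribution $F_i$ on $(0,\infty)$ with finite mean. All arrival processes and sizes are independent. We call $(\lambda_i,F_i)_{i\le N}$ the \emph{traffic}, and $\rho_i=\lambda_i\int\sigma F_i(d\sigma)$ the \emph{load} of class $i$. When the vector $X$ of numbers of flows equals $x$, each class-$i$ flow is served at speed $\phi_i(x)/x_i$. The network is \emph{stable} if its busy periods have finite mean, and $\pi$ then denotes the stationary distribution of $X$.

Size distributions are poorly known in practice, so one looks for allocations $\phi$ whose performance depends on the load only. The exact version of this problem is settled. By the work of Whittle \cite{whittle} and of Bonald and Prouti\`ere \cite{bp02}, $\pi$ is insensitive if and only if $\log\phi$ is a \emph{discrete} gradient; see also \cite{zachary}. This condition is rigid. Outside special topologies it excludes the usual utility-based allocations, including the proportional fair allocation (PF) of Kelly \cite{kelly}, as shown in \cite{bp03}.

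Jonckheere and L\'opez \cite{jl} therefore proposed to ask only for insensitivity of the large deviations of $\pi$, under the name of relaxed robustness. They also singled out the \emph{gradient} allocations, for which $\log\phi=\nabla P$ on $(0,\infty)^N$ for some function $P$. Massouli\'e \cite{massoulie} had shown that PF is of this form, and had conjectured that its rate function is
\begin{equation}\label{eq:R}
R(x)=\sum_{i:\,x_i>0}x_i\log\frac{\phi_i(x)}{\rho_i}.
\end{equation}
This rate function is obtained for PF in \cite{jl} when sizes are exponential, and for general sizes when the network is monotone. Three questions remain:
\begin{enumerate}
\item does the gradient property give insensitive large deviations on every topology?
\item can any other allocation have insensitive large deviations?
\item can a sensitive policy give a better guarantee against congestion?
\end{enumerate}

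Earlier results with non-exponential sizes concern other properties. They include stability of PF for phase-type sizes \cite{massoulie}, stability of max-min fairness \cite{bramson}, stability of $\alpha$-fair fluid models \cite{ptfa,fw}, and heavy-traffic insensitivity of PF for phase-type sizes \cite{vzz}. The closest result on the second question is due to Walton \cite{walton}: an \emph{exactly} insensitive, maximally stable allocation that has a scaling limit converges to PF.

We answer the first two questions within the following class.

\begin{definition}
Let $\phi:\R_+^N\to\R_+^N$ be bounded, with $\phi(ax)=\phi(x)$ for $a>0$, and with $\phi_i(x)>0$ exactly when $x_i>0$. It is called \emph{regular} if, for some nondecreasing $\omega:\R_+\to\R_+$ with $\omega(0+)=0$,
\begin{equation}\label{eq:reg}
|\log\phi_i(x)-\log\phi_i(y)|\le\omega\Big(\frac{|x-y|}{\min(x_i,y_i)}\Big)\qquad\text{whenever }x_i,y_i>0 .
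\end{equation}
\end{definition}

Here $|\cdot|$ is the $l_1$-norm. Condition (\ref{eq:reg}) says that a class hardly notices a change of state that is small compared with its own population. It allows $\phi_i$ to be discontinuous at the face $\{x_i=0\}$ and $\log\phi_i$ to be unbounded near it. Both occur for PF.

\begin{definition}\label{def:ins}
An allocation is \emph{LD-insensitive at the load $\rho$} if every traffic with load $\rho$ makes the network stable, with $\pi(x)$ decaying exponentially in $|x|$, and the stationary distributions of any two such traffics satisfy $\log\pi(x)-\log\pi'(x)=o(|x|)$ as $|x|\to\infty$.
\end{definition}

If flows of size zero are allowed, fixing the arrival rates and the mean sizes separately gives the same notion. Indeed such flows can be discarded, and $\pi$ does not depend on the unit of time.

Our main result is the counterpart, for large deviations, of the theorem of Whittle, Bonald and Prouti\`ere.

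\begin{theorem}\label{th:main}
A regular allocation $\phi$ is LD-insensitive at all sufficiently small loads if and only if it is gradient. More precisely:
\begin{enumerate}
\item[(a)] Suppose that $\phi$ is gradient and that $R(x)>0$ for all $x\ne0$. Then every traffic with load $\rho$ makes the network stable, and
$$\log\pi(x)=-R(x)+o(|x|)\qquad\text{as }|x|\to\infty\text{ in }\Z_+^N .$$
\item[(b)] If $\phi$ is LD-insensitive along a sequence of loads tending to $0$, then it is gradient. If each $\phi_i$ is nondecreasing in $x_i$, one load is enough. In both cases it suffices to assume Definition \ref{def:ins} for exponential sizes.
\end{enumerate}
\end{theorem}

Part (a) covers deterministic sizes as well as sizes with no moment beyond the first. It implies a large deviation principle for $X/n$ with rate function $R$. The error term may depend on the traffic.

Now let $\C\subset\R_+^N$ be a \emph{convex capacity set}: compact, convex, with nonempty interior, and such that $0\le\xi'\le\xi\in\C$ implies $\xi'\in\C$. The vector $\phi^{PF}(x)$ maximizes $\sum_{i:x_i>0}x_i\log\xi_i$ over $\xi\in\C$ and gives nothing to empty classes. A \emph{policy} is any map from $\Z_+^N$ to $\C$ that gives nothing to empty classes. A norm is \emph{monotone} if it is nondecreasing in each coordinate on $\R_+^N$. Given such a norm, the \emph{overflow exponent} of a policy under a traffic is
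$$\Gamma=\liminf_{n\to\infty}-\frac1n\log\pi(\|x\|\ge n),$$
with $\Gamma=0$ if the network is unstable.

\begin{theorem}\label{th:pf}
Let $\C$ be a convex capacity set.
\begin{enumerate}
\item[(a)] PF is the only regular allocation with values in $\C$ that is LD-insensitive at every load in the interior of $\C$.
\item[(b)] Fix $\rho$ in the interior of $\C$ and a monotone norm. Let $\Gamma^*=\min\{R(x):x\ge0,\|x\|=1\}$, with $R$ computed for PF. Then PF has exponent $\Gamma^*$ under every traffic with load $\rho$, and
$$\inf_{\text{traffics with load }\rho}\ \ \sup_{\text{policies}}\ \Gamma=\Gamma^* .$$
\end{enumerate}
\end{theorem}

Thus a policy tuned to the norm and to the traffic has, in the worst case, no advantage over PF, which uses neither.

Most of the work is in Theorem \ref{th:main}(a). The upper bound uses exponential martingales written in the service clock of each class, modelled on Jarzynski's identity \cite{jarzynski}. The lower bound uses a time-reversal formula of the kind known as a fluctuation relation \cite{crooks,ls}. Its density is far from $1$ while several classes are nearly empty. We control it by induction on the number of such classes, freezing the others as in the method of induced chains \cite{fmm}. The converse uses test functions in the manner of the theory of viscosity solutions \cite{bj}.

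Section \ref{sec:prop} collects properties of regular allocations and gives examples. Section \ref{sec:suff} proves Theorem \ref{th:main}(a), Section \ref{sec:nec} proves Theorem \ref{th:main}(b), and Section \ref{sec:pf} proves Theorem \ref{th:pf}.

\section{Properties of regular allocations}\label{sec:prop}

\paragraph{Notations}
The unit vectors are $e_i$, and scalar functions act on vectors coordinatewise. We write $\rho^x=\prod_i\rho_i^{x_i}$ and $x!=\prod_ix_i!$. The letter $C$ denotes constants that may change from line to line.

The \emph{configuration} $Z_t$ lists the class, the size $\sigma$ and the residual size $r$ of each flow present. It is a strong Markov process. Its law from a configuration $z$ is $\PP_z$, and $|z|$ is the number of flows in $z$. For $x\in\Z_+^N$, let $\nu_x$ be the law of a configuration of independent flows, $x_i$ of them in class $i$, where $(\sigma,r)$ has law $\rho_i^{-1}\lambda_iF_i(d\sigma)\,dr$ on $\{0<r<\sigma\}$. We write $\PP_x$ when $Z_0$ has law $\nu_x$.

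The jump times of $X$ are $T_1,T_2,\dots$, and $J_t$ counts those in $(0,t]$. The \emph{upper state} of a jump is the larger of the two states it joins. Since $J_t$ is at most $|Z_0|$ plus twice the number of arrivals, for all $T,M>0$ there is an integer $A$ such that
\begin{equation}\label{eq:J}
\E_z\big[e^{MJ_{Tn}};\,J_{Tn}\ge An\big]\le e^{-Mn}\qquad\text{for }n\ge1,\ |z|\le n .
\end{equation}

\subsection{Gradient and nearly reversible allocations}

Freezing some classes destroys scale invariance, so we need a larger family of allocations.

\begin{definition}
Let $\phi$ be a bounded allocation on $\Z_+^N$ that satisfies (\ref{eq:reg}), with $\phi_i(x)>0$ exactly when $x_i>0$. It is \emph{nearly reversible} if there is a function $P$ with $P(0)=0$ such that
$$\eps_i(x)=\log\phi_i(x)-P(x)+P(x-e_i),\qquad x_i\ge1,$$
is bounded in absolute value by a constant $\bar\eps$ and, uniformly in the other coordinates,
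\begin{equation}\label{eq:nr}
\lim_{x_i\to\infty}\eps_i(x)=0,\qquad \lim_{x_j\to\infty}\frac{\phi_i(x+e_j)}{\phi_i(x)}=1\quad(x_i\ge1).
\end{equation}
It is \emph{nondegenerate} if $\inf_{n\ge1,\,i}\phi_i(ne_i)>0$. We set $R(x)=P(x)-\langle x,\log\rho\rangle$.
\end{definition}

One passes from $x$ to $ne_i$ by repeatedly multiplying $x_i$ by at most $2$, and then deleting the other coordinates. Hence (\ref{eq:reg}) gives
$$|\log\phi_i(x)-\log\phi_i(ne_i)|\le2\omega(1)\log(en/x_i)\qquad\text{for }0<x_i\le|x|\le n.$$
For a regular or a nondegenerate allocation it follows that
\begin{equation}\label{eq:log}
|\log\phi_i(x)|\le C\log(en/x_i),\qquad 0<x_i\le|x|\le n .
\end{equation}

\begin{proposition}\label{prop:grad}
Let $\phi$ be regular and gradient. Then $P(x)=\sum_{i:x_i>0}x_i\log\phi_i(x)$ is continuous on $\R_+^N$, and $\partial_iP(x)=\log\phi_i(x)$ whenever $x_i>0$. With this potential, $\phi$ is nearly reversible and nondegenerate.
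\end{proposition}

\bp
A function with a scale invariant gradient is $1$-homogeneous up to an additive constant, so Euler's identity identifies the potential on $(0,\infty)^N$. Continuity follows from (\ref{eq:reg}) and (\ref{eq:log}). The identity
$$P(x+he_i)-P(x)=\int_0^h\log\phi_i(x+se_i)\,ds$$
then extends to the closed orthant. It gives $|\eps_i(x)|\le\omega(1/(x_i-1))$ for $x_i\ge2$. For $x_i=1$, the doubling argument gives $|\eps_i(x)|\le2\omega(1)\int_0^1\log(e/s)\,ds$.

The second limit in (\ref{eq:nr}) follows from (\ref{eq:reg}) if $j=i$. If $j\ne i$, compute the mixed difference of $P$ in the directions $he_i$ and $e_j$ in both orders. For $0<h\le1\le x_i$ this yields
$$|\log\phi_i(x+e_j)-\log\phi_i(x)|\le2\omega(h)+h^{-1}\omega(1/x_j).$$
Let $x_j\to\infty$ and then $h\to0$. Finally, $\phi_i(ne_i)=\phi_i(e_i)>0$.
\ep

In particular the two definitions of $R$ agree. Since $|P(x)|\le C|x|$, the function $R$ is positive off the origin at all small loads. The equivalence in Theorem \ref{th:main} thus follows from (a) and (b).

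\begin{proposition}\label{prop:pf}
On a convex capacity set $\C$, PF is regular and gradient. If $\rho$ is interior to $\C$, then $R>0$ off the origin.
\end{proposition}

\bp
The gradient property is Lemma 2 of \cite{massoulie}. If $e^c\rho\in\C$, then $R(x)\ge c|x|$. It remains to prove (\ref{eq:reg}).

Optimality of $\phi(x)$ gives $\sum_{j:x_j>0}x_j\xi_j/\phi_j(x)\le|x|$ for $\xi\in\C$. Take $\xi=\phi(y)$, exchange $x$ and $y$, and add the two inequalities. With $r_j=\phi_j(y)/\phi_j(x)$ we get
$$\sum_{j:\,x_jy_j>0}\big(\sqrt{x_jr_j}-\sqrt{y_j/r_j}\,\big)^2\le\sum_j(\sqrt{x_j}-\sqrt{y_j})^2\le|x-y| .$$
As $|\sinh u|\ge|u|$, the $i$th term on the left is at least $\sqrt{x_iy_i}\,(\log r_i+\frac12\log(x_i/y_i))^2$. Hence (\ref{eq:reg}) holds with $\omega(u)=\sqrt u+u$.
\ep

\subsection{Time reversal}

Let $\phi$ be nearly reversible. Define $\Sigma_t$ as a sum over the jumps in $(0,t]$: a class-$i$ jump with upper state $x$ contributes $\eps_i(x)$ if it is an arrival, and $-\eps_i(x)$ if it is a departure. Let $\check z$ be obtained from $z$ by replacing each residual $r$ by $\sigma-r$. This map preserves $\nu_x$.

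\begin{proposition}\label{prop:rev}
Under $\PP_x$, almost surely no two arrivals or departures are simultaneous. For every nonnegative functional $G$ of the trajectory on $[0,t]$,
\begin{equation}\label{eq:rev}
e^{-R(x)}\,\E_x\big[e^{\Sigma_t}G(Z);\,X_t=y\big]=e^{-R(y)}\,\E_y\big[G(\check Z_{(t-\cdot)-});\,X_t=x\big].
\end{equation}
\end{proposition}

\bp
Describe a trajectory by the list of its flows, each with its class, its size and one real coordinate $u$. The \emph{forward} coordinate of a flow is its residual at time $0$ if it is present then, and its arrival time otherwise. Its \emph{backward} coordinate is its forward coordinate in the reversed trajectory. Under ${\cal M}=\sum_x(\rho^x/x!)\,\PP_x$, lists of $k$ flows carry the measure
$$\frac{e^{-|\lambda|t}}{k!}\prod_{\rm flows}\lambda_iF_i(d\sigma)\,du$$
in forward coordinates. The image $\check{\cal M}$ of $\cal M$ under reversal has the same expression in backward coordinates.

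Fix the classes and sizes. On trajectories without simultaneous events, the change of coordinates is a piecewise affine bijection. To find its Jacobian, use as coordinates at an intermediate time $s$ the departure times before $s$, the residuals at $s$, and the arrival times after $s$. Then move $s$ across the events one at a time.

Crossing a class-$i$ arrival with upper state $v$ replaces an arrival time by a residual, with derivative $\phi_i(v)/v_i$. Crossing a departure replaces a residual by a departure time, with derivative $v_i/\phi_i(v)$. In both cases the other residuals are translated by a function of the replaced coordinate, so the map is triangular.

These maps are nonsingular. A first coincidence of two events imposes a nontrivial linear relation on the coordinates at a rational time just before it. Coincidences therefore form a null set, and so do trajectories with an event at time $t$.

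Multiplying the Jacobians along a trajectory from $x$ to $y$ gives
$$\frac{d\check{\cal M}}{d\cal M}=\frac{x!}{y!}\exp\big(P(y)-P(x)+\Sigma_t\big),$$
which is (\ref{eq:rev}).
\ep

From now on we consider only configurations from which simultaneous events have probability zero. The empty configuration and $\nu_x$-almost every configuration are of this kind. By the strong Markov property, the property is almost surely preserved at stopping times.

Here is a consequence of (\ref{eq:rev}) for bounded sizes. Let $\tau$ be the hitting time by $X$ of a finite set. With conditional probability bounded below, no flow arrives after $\tau$ until the network has emptied and stayed empty for one unit of time. This takes a bounded time and changes $\Sigma$ by a bounded amount. Hence
\begin{equation}\label{eq:ret}
\E_x[e^{\Sigma_\tau};\tau\le t]\le C\int_0^{t+C}\E_x[e^{\Sigma_s};X_s=0]\,ds=Ce^{R(x)}\int_0^{t+C}\PP_0(X_s=x)\,ds,
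\end{equation}
with $C$ independent of $x$ and $t$.

\subsection{Examples}

\begin{example}[Random access]
The Aloha throughputs $p_i\prod_{j\ne i}(1-p_j)$, $p\in[0,1]^N$, form a nonconvex region. On it, PF chooses $p=x/|x|$, so that
$$\phi_i(x)=\frac{x_i}{|x|}\prod_{j\ne i}\frac{|x|-x_j}{|x|}.$$
Each linear form in this product is at least $x_i$, so $\phi$ is regular. It is gradient, with potential $|x|\sum_j\big(p_j\log p_j+(1-p_j)\log(1-p_j)\big)$. Theorem \ref{th:main}(a) applies at every interior load.
\end{example}

\begin{example}[Nonconvex potentials]
If $g$ is $1$-homogeneous and $C^1$ off the origin, then $\phi_i(x)=e^{\partial_ig(x)}x_i/|x|$ is regular and gradient. Its potential $g(x)+\sum_ix_i\log(x_i/|x|)$ need not be convex, in which case $\phi$ is not proportional fair for any capacity set.
\end{example}

\begin{example}[Sensitive allocations]
Consider two unit links, with class $0$ using both and classes $1$ and $2$ using one each. For $1<\alpha\le\infty$, the $\alpha$-fair allocation \cite{mw} is $\phi_0=x_0/(x_0+\|(x_1,x_2)\|_\alpha)$, and each nonempty local class receives $1-\phi_0$. It is regular, and each $\phi_i$ is nondecreasing in $x_i$. But $\partial_2\log\phi_1\ne\partial_1\log\phi_2$ at interior points with $x_1\ne x_2$. By Theorem \ref{th:main}(b) it is LD-insensitive at no load. The same holds for discriminatory processor sharing, $\phi_i=w_ix_i/\langle w,x\rangle$, with unequal positive weights.
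\end{example}

\section{Large deviations for gradient allocations with general size distributions}\label{sec:suff}

\subsection{A martingale bound}

The next estimate holds from every initial configuration, however atypical its residuals.

\begin{proposition}\label{prop:mart}
Let $\phi$ be nearly reversible and nondegenerate. There is a constant $D$, depending only on $\phi$ and on an upper bound for $|\log\rho|$, such that the following holds with $\kappa(u)=Du\log(e/u)$. Fix the traffic and $A\ge1$. Let $\tau$ be a stopping time with $\tau\le An$, $J_\tau\le An$ and $|X|\le n$ on $[0,\tau]$. Then
\begin{equation}\label{eq:m1}
\E_z\,e^{R(X_\tau)}\le\exp\big(n\kappa(|z|/n)+o(n)\big).
\end{equation}
Let also $0\le\gamma\le1$, and let $\zeta$ be an adapted left-continuous process in $\{-\gamma,0,\gamma\}^N$ that changes value at most $A$ times. Then
\begin{equation}\label{eq:m2}
\E_z\exp\Big(\frac12R(X_\tau)-\frac12\int_0^\tau\langle\zeta,dX\rangle-|\lambda|\gamma^2\tau\Big)\le\exp\big(Dn+o(n)\big).
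\end{equation}
The terms $o(n)$ are uniform in $z$, $\tau$ and $\zeta$.
\end{proposition}

\bp
Fix $\eta\in(0,1)$ and take $n$ large. The constants implied by $O(\cdot)$ do not depend on $\eta$, $A$ or $n$. The constants $C_*$ may depend on $\eta$ and $A$, but not on $n$.

\paragraph{First step: a rarely crossed boundary layer.}
Choose an integer $L\ge3$ with $\omega(N/L)\le\eta/A$. Put $m_k=\lfloor nL^{-k}\rfloor$ and $\ell_k=k\log L$. The \emph{height} of a class-$i$ jump is the $i$th coordinate of its upper state. Let $H_k$ count the jumps in $(0,\tau]$ with height in $(m_k,m_{k-1}]$, so that $\sum_kH_k\le An$.

Choose $k_0\ge1$ such that $A\ell_kL^{-k}\le\eta$ for $k\ge k_0$. Since the harmonic series diverges, there is $k_1$ with $\sum_{k_0\le k\le k_1}\eta/\ell_k>A$. Every trajectory thus has an index $k\in[k_0,k_1]$ such that
\begin{equation}\label{eq:layer}
(H_k+Am_k)\,\ell_k\le2\eta n .
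\end{equation}

Fix $k\in[k_0,k_1]$ and write $m,\ell,H$ for $m_k,\ell_k,H_k$. Class $i$ becomes \emph{active} when $X_i\ge2m$, possibly at time $0$. It remains active until $X_i$ falls to $m$, or until $\tau$. A class-$i$ jump is active if its time lies in $(a,b]$ for an active period $[a,b]$ of class $i$. Jumps of height above $2m$ are active, and jumps of height at most $m$ are not.

The total number $p$ of active periods is at most $N+H/m\le C_*$. Under (\ref{eq:layer}) we have $pm\ell=O(\eta n)$.

\paragraph{Second step: a polynomial number of martingales.}
Put $q_i(x)=x_i/\phi_i(x)$. In an active period $[a,b]$ of class $i$, let $S(t)=\int_a^tds/q_i(X_s)$ be the service received by one flow. Define a function $w^*$ on $(0,\infty)$ by
$$w^*(S(t))=q_i(X_{t-})e^{\zeta_i(t)}\quad(a<t\le b),\qquad w^*(v)=X_i(b)/\rho_i\quad(v>S(b)).$$
By (\ref{eq:log}), $n/C_*\le w^*\le C_*n$ and $S(b)\le C_*$. Cut the period at each change of $\zeta$ and after every $\lfloor\theta m\rfloor$ jumps of $X$, where $\theta>0$ is small. This gives at most $C_*$ pieces. By (\ref{eq:reg}), $\log w^*$ varies by at most $\eta/(2A)$ on each of them.

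Let $\cal W$ be the set of step functions with at most $C_*$ steps, breakpoints in $n^{-1}\Z\cap[0,C_*]$ and integer values in $[1,C_*n]$. Rounding upwards, we find $w\in\cal W$ such that
\begin{equation}\label{eq:w}
w\ge w^*\text{ everywhere},\qquad w\le e^{\eta/A}w^*\text{ outside a set of length }C_*/n .
\end{equation}

A \emph{code} consists of an index $k$ and, for each class $i$ and each $j\le C_*$, a function $w\in\cal W$ to be used in the $j$th active period of class $i$. There are polynomially many codes. Given a code, assign to a class-$i$ arrival at time $s$ with size $\sigma$ the weight
$$f_i(s,\sigma)=\log\frac{w(S(s)+\sigma)}{q_i(X_{s-})}$$
if it is active, and the weight $0$ otherwise. These weights are predictable. The exponential martingale of the marked Poisson arrivals therefore shows that
$$M=\exp\Big(\sum_{\text{arrivals in }(0,\tau]}f_i(s,\sigma)-\sum_i\lambda_i\int_0^\tau\!\!\int(e^{f_i(s,\sigma)}-1)\,F_i(d\sigma)\,ds\Big)$$
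has mean at most $1$.

\paragraph{Third step: one of the martingales is large.}
Fix a trajectory, and a code for which (\ref{eq:layer}) and (\ref{eq:w}) hold. For each active period, the change of variable $v=S(s)$ gives
$$\lambda_i\int_a^b\!\!\int e^{f_i}\,F_i(d\sigma)\,ds=\lambda_i\int\!\!\int_0^{S(b)}w(v+\sigma)\,dv\,F_i(d\sigma)\le e^{\eta/A}\Big(\lambda_i\int_a^be^{\zeta_i}ds+X_i(b)\Big)+C_* .$$
Here we used $\int_0^{S(b)+\sigma}w^*=\int_a^be^{\zeta_i}ds+\sigma X_i(b)/\rho_i$. Observe that $F_i$ enters this bound through its mean only.

We now bound the sum of the weights from below. Put $u_i=\log(q_i/n)$. A flow that arrives at $s\in(a,b]$ has weight at least its \emph{exit term} minus $u_i(X_{s-})$. The exit term is $u_i(X_{d-})+\zeta_i(d)$ if the flow leaves at a time $d\le b$, and $\log(X_i(b)/(\rho_in))$ otherwise.

We add and subtract the exit terms of the $X_i(a)$ flows present at $a$. If the $j$th last of these to leave does so by time $b$, its upper state has $x_i\ge j$. By (\ref{eq:log}), their exit terms therefore add up to at most $CX_i(a)\log(en/X_i(a))$. The periods with $a>0$ contribute $O(pm\ell)=O(\eta n)$ in all. Those with $a=0$ contribute at most $\frac12n\kappa(|z|/n)$ if $D$ is large.

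Write $\int_{\rm act}$ for integration over the active periods of the class concerned, and $D_i$ for the departure counting process of class $i$. In the integrals below, $u_i$ is evaluated at upper states, which changes it by $o(1)$ per active arrival. Periods ending before $\tau$ have $X_i(b)=m$, and classes inactive at $\tau$ have fewer than $2m$ flows. With $x=X_\tau$ we obtain
\begin{align}
\log M\ge{}&-\sum_i\int_{\rm act}u_i\,dX_i+\sum_i\Big(x_i\log\frac{x_i}{\rho_in}-x_i\Big)\nonumber\\
&+\sum_i\int_{\rm act}\big(\zeta_i\,dD_i-\lambda_i(e^{\zeta_i}-1)\,dt\big)-\tfrac12n\kappa(|z|/n)-O(\eta n).\label{eq:logM}
\end{align}

The first sum is nearly an exact differential. Let $\Pi(y)=P(y)-\log y!+|y|\log n$, so that
$$\Pi(y)-\Pi(y-e_i)=-u_i(y)-\eps_i(y).$$
Let $Y=\max(X,m)$, coordinatewise. We compare the first sum in (\ref{eq:logM}) with the increment of $\Pi(Y)$, jump by jump.
\begin{itemize}
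\item A jump of height at most $m$ contributes to neither.
\item Each of the $H$ jumps of height in $(m,m_{k-1}]$ contributes $O(\ell)$ to each.
\item Any other jump is active and has height above $Lm$. Its two contributions differ by at most $\omega(N/L)+o(1)$.
\end{itemize}
Hence $-\sum_i\int_{\rm act}u_i\,dX_i=\Pi(Y_\tau)-\Pi(Y_0)+O(\eta n)$. By (\ref{eq:log}), $|\Pi(Y)-\Pi(X)|=O(m\ell)$, and $|\Pi(X_0)|\le\frac12n\kappa(|z|/n)$ if $D$ is large. Stirling's formula now turns (\ref{eq:logM}) into
\begin{equation}\label{eq:logM2}
\log M\ge R(X_\tau)+\sum_i\int_{\rm act}\big(\zeta_i\,dD_i-\lambda_i(e^{\zeta_i}-1)\,dt\big)-n\kappa(|z|/n)-O(\eta n).
\end{equation}
Take $\zeta=0$, sum over the codes and take expectations. Since $\eta$ is arbitrary, (\ref{eq:m1}) follows.

For (\ref{eq:m2}), let $M'$ be the exponential martingale that gives the weight $-\zeta_i(s)$ to each active arrival. Then $\E_z\sqrt{MM'}\le1$ for every code. Comparison with $Y$ shows that
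$$\sum_i\int_{\rm act}\zeta_i\,dX_i=\int_0^\tau\langle\zeta,dX\rangle+O(H+Am).$$
As $2\cosh\gamma-2\le2\gamma^2$, the code used in (\ref{eq:logM2}) satisfies
$$\log(MM')\ge R(X_\tau)-\int_0^\tau\langle\zeta,dX\rangle-2|\lambda|\gamma^2\tau-Dn-O(\eta n).$$
We conclude by summing over the codes again.
\ep

\subsection{Stability and the upper bound}\label{sec:upper}

In this subsection $\phi$ and the traffic satisfy the assumptions of Theorem \ref{th:main}(a). Thus $R(x)\ge c|x|$ for some $c>0$.

For later use we also allow the \emph{$K$-truncated} traffic, in which flows larger than $K$ are deleted. Here $1\le K\le\infty$, and $K$ is large enough for the truncated load to be at least $\rho/2$. The corresponding function $R^K$ satisfies $R\le R^K\le C|x|$. The constants $D$, $\beta$, $T$, $v$ and $K_0$ below do not depend on $K$, but the meaning of ``$n$ large'' may. Given a threshold $K_0$, let $B_t$ be the number of flows present at time $t$ whose size exceeds $K_0$.

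\begin{lemma}\label{lem:plateau}
For $\delta\in(0,1)$ there is $\beta>0$ with the following property. For all $K_0,M>0$ there is $T$ such that, for $n$ large and all $z$,
$$\PP_z\big(\delta n\le|X_t|<n\text{ and }B_t\le\beta n\text{ for all }t\le Tn\big)\le e^{-Mn}.$$
\end{lemma}

\bp
Since $\phi$ is bounded and $R\ge c|x|$, formula (\ref{eq:R}) gives $c_1>0$ such that each $x\ne0$ has a class $i$ with $x_i\ge c_1|x|$ and $\phi_i(x)\ge\rho_i+c_1$. By (\ref{eq:reg}) we can choose $\beta$ so that, for this class,
$$\phi_i(y)\,(1-\beta n/y_i)\ge\rho_i+c_1/2\qquad\text{if }|x|\ge\delta n\text{ and }|y-x|\le\beta n .$$
Take $T=kT'$ and cut $[0,Tn]$ into $k$ windows of length $T'n$. Call a window \emph{calm} if $X$ stays within $\beta n$ of its value at the start of the window. Let $E$ be the event in the statement.

On $E$, in a calm window, the flows of size at most $K_0$ in some class $i$ are served at total rate at least $\rho_i+c_1/2$. Their work at the start of the window is at most $K_0n$. So such flows bring at least $(\rho_i+c_1/2)T'n-K_0n$ new work during the window. The work they bring is compound Poisson, with jumps at most $K_0$ and mean at most $\rho_iT'n$. By Chernoff's bound we can fix $T'$ so that this has probability at most $e^{-(M+1)n}$ for each class and window.

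Suppose next that no window is calm. For each window choose a sign vector in $\{-1,1\}^N$. Let $\zeta$ be $-\gamma$ times this vector until $X$ has moved by more than $\beta n$, and $0$ in the rest of the window. For one of the $2^{Nk}$ choices, $-\int_0^{Tn}\langle\zeta,dX\rangle\ge k\gamma\beta n$.

Take $\gamma=\min(1,\beta/(4|\lambda|T'))$. Let $\tau$ be the minimum of $Tn$, the jump time $T_{An}$ and the first time at which $|X|=n$, with $A$ large. By (\ref{eq:m2}), (\ref{eq:J}) and $R^K\ge0$, this part of $E$ has probability at most
$$2^{Nk}\exp\big(Dn+o(n)-k\gamma\beta n/4\big)+e^{-(M+1)n}.$$
It remains to take $k$ large.
\ep

\begin{lemma}\label{lem:big}
For $\beta,M>0$ there are $v>0$ and $K_0$ with the following property. For every $T$ and $n$ large, outside an event of probability $e^{-Mn}$, we have $B_t\le\beta n$ at each time $t\in[0,Tn]$ that satisfies one of the following:
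\begin{enumerate}
\item[(i)] the network was empty at some earlier (possibly negative) time, and for every $u>0$ we have $|X|\le n$ during at least half of $[t-u,t]$;
\item[(ii)] all sizes are at most $K$, $t\ge Kn/v$, and $|X|\le n$ on $[0,t]$.
\end{enumerate}
\end{lemma}

\bp
By (\ref{eq:log}) there is $v>0$ such that $\phi_i(x)/x_i\ge v/n$ when $x_i\ge\beta n/(2N)$ and $|x|\le n$. Let $Q_t$ count the arrivals at times $s\le t$ with size $\sigma>\max(K_0,\,v(t-s)/(2n))$.

Suppose $X_i(t)\ge\beta n/(2N)$, and let $[s_0,t]$ be the maximal interval on which this inequality holds. A class-$i$ flow larger than $K_0$ that arrived after $s_0$ and is still present is counted in $Q_t$. At most $\beta n/(2N)+1$ class-$i$ flows were present at $s_0$, unless $s_0=0$ in case (ii), and then they have all left by time $t$. Hence $B_t\le\beta n/2+N+Q_t$.

On a time interval of length one, $Q_t$ is dominated by a Poisson variable with mean at most
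$$|\lambda|+\frac{2n}v\sum_i\lambda_i\int_{\sigma>K_0}\sigma F_i(d\sigma).$$
The coefficient of $n$ tends to $0$ as $K_0\to\infty$. For $K_0$ large, this variable exceeds $\beta n/3$ with probability at most $e^{-(M+1)n}$. A union bound concludes the proof.
\ep

\noindent{\bf Proof of Theorem \ref{th:main}(a): stability and upper bound.}
Take $K=\infty$. Modify the network by removing all flows at the times $U+j\Theta$, $j\in\Z$, where $U$ is uniform on $[0,\Theta]$ and independent of the arrivals. The resulting process is stationary, with marginal
$$\pi_\Theta=\frac1\Theta\int_0^\Theta\PP_0(X_t\in\cdot)\,dt .$$
Put $\bar\pi(n)=\pi_\Theta(|x|\ge n)$. The estimates below are uniform in $\Theta$.

Fix $\delta$ and take $M=c$. Choose $\beta$, then $v$ and $K_0$, then $T$, from the two lemmas. By the maximal ergodic inequality, condition (i) fails at time $0$ with probability at most $2\bar\pi(n)$. Counting the arrivals that find at least $n-1$ flows, we see that $|X|\ge n$ somewhere on $[0,Tn]$ with probability at most $(1+|\lambda|Tn)\bar\pi(n-1)$. Outside these two events, (i) holds throughout $[0,Tn]$. By the lemmas, outside a further event of probability $2e^{-cn}$, the interval $[0,Tn]$ then contains a time at which $|X|<\delta n$.

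Condition on $U$. Restart the process at the last removal time in $[0,Tn]$ if there is one, and otherwise at the first nonnegative time at which $|X|<\delta n$. Stop it at time $Tn$, or earlier if $|X|$ reaches $n$ or $An$ jumps occur. By (\ref{eq:m1}) and (\ref{eq:J}), for every $r$,
\begin{equation}\label{eq:up}
\pi_\Theta(R\ge r)\le\exp\big(-r+n\kappa(\delta)+o(n)\big)+3e^{-cn}+Cn\,\bar\pi(n-1),
\end{equation}
where $C$ depends on $\delta$.

Take first $\kappa(\delta)\le c/8$, $n=2s+1$ and $r=cs$. For $s\ge s_0$ this gives
$$\bar\pi(s)\le e^{-cs/2}+Cs\,\bar\pi(2s).$$
The number $h=\sup_{s\ge s_0}e^{cs/2}\bar\pi(s)$ is finite, because $|X|$ is dominated by a Poisson variable with mean $|\lambda|\Theta$. If $s_0$ is large, the last display gives $h\le1+h/2$. Hence
\begin{equation}\label{eq:tail}
\bar\pi(s)\le2e^{-cs/2}\qquad\text{for all }s\ge s_0\text{ and all }\Theta .
\end{equation}

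We now prove stability. Fix $n$ such that $\bar\pi(n)\le1/9$ for all $\Theta$, and let $v_n>0$ be the least speed of a flow when $|x|\le n$. With probability at least $2/3$, we have $|X_0|<n$ and (i) holds at time $0$. A flow of size $\sigma$ that is present then arrived less than $2\sigma/v_n$ time units earlier. The expected number of such arrivals with $\sigma>K_1$ is at most $1/6$ if $K_1$ is large.

So with probability at least $1/2$ there are fewer than $n$ flows, all of size at most $K_1$. If nothing arrives during the next $K_1/v_n$ time units, the network empties. Therefore $\pi_\Theta(0)\ge\frac12e^{-|\lambda|K_1/v_n}$ for all $\Theta$. By the renewal-reward theorem, the busy periods have finite mean and $\pi_\Theta\to\pi$.

Finally, use (\ref{eq:up}) and (\ref{eq:tail}) with $r=R(x)$ and $n=L|x|$, where the integer $L$ satisfies $cL/2>\max_{|y|=1}R(y)$. Let $\Theta\to\infty$. Since $\delta$ is arbitrary, $\log\pi(x)\le-R(x)+o(|x|)$.
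\ep

The same lemmas bound the time needed to drain a truncated network. Its linear dependence on $K$ will let us remove the truncation under a first moment assumption.

\begin{lemma}\label{lem:drain}
There is $c_2>0$, independent of $K<\infty$, and there is $n_0=n_0(K)$, such that for the $K$-truncated network the hitting time $\tau$ of $\{|x|\le n_0\}$ satisfies
$$\PP_z(\tau>t)\le\exp\big(c|z|/2-c_2t/K\big).$$
\end{lemma}

\bp
Choose an integer $L\ge2$ with $\kappa(1/L)\le c/4$. Apply the two lemmas with $\delta=1/(2L)$ and $M=c$. From a configuration with $r>n_0$ flows, put $n=Lr$ and run a \emph{stage}. It ends at the first time $\theta$ at which $|X|\le r/2$ or $|X|=n$, and at the latest at time $(K/v+T)n$. Thus $\theta\le C_1Kr$, with $C_1$ independent of $K$.

By (\ref{eq:m1}) and (\ref{eq:J}), $\PP_z(|X_\theta|=n)\le e^{-3cn/4+o(n)}$. By Lemma \ref{lem:big}(ii), and Lemma \ref{lem:plateau} applied from time $Kn/v$, we have $\PP_z(r/2<|X_\theta|<n)\le2e^{-cn}$. With $c_2=c/(8C_1)$ and $n_0$ large,
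$$\E_z\exp\big(c|X_\theta|/2+c_2\theta/K\big)\le e^{cr/8}(e^{cr/4}+1)\le e^{cr/2}.$$
So $\exp(c|X_t|/2+c_2t/K)$, observed at the ends of successive stages, is a supermartingale until a stage ends with at most $n_0$ flows. The maximal inequality gives the claim.
\ep

\subsection{Control of the change of measure}

For $0<\eta\le1$, put $W^\eta_t=\exp(\Sigma_t+\eta J_t)$.

\begin{proposition}\label{prop:W}
Let $\phi$ be nearly reversible, and let all sizes be at most $K<\infty$. For each $\eta$ there is $c_\eta>0$ such that $\E_zW_\tau^\eta\ge c_\eta$ for all $z$ and all bounded stopping times $\tau$.
\end{proposition}

Call $z$ \emph{$(\eta,j)$-good} if $\E_zW^\eta_\theta\ge1$ for some stopping time $\theta$ with values in $\{T_1,\dots,T_j\}$. Finite-horizon optimal stopping provides a choice of $\theta$ that is measurable in $z$. Suppose that $\tau$ is a stopping time, that $\tau$ or $J_\tau$ is bounded, and that $Z_t$ is $(\eta,j)$-good for $t<\tau$. Then
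\begin{equation}\label{eq:concat}
\E_zW^\eta_\tau\ge e^{-(\bar\eps+1)j}.
\end{equation}
Indeed, apply these stopping rules one after another, until one of them ends at or after $\tau$. Along their end times, $W^\eta$ is a submartingale dominated by the integrable variable $e^{(\bar\eps+1)(J_\tau+j)}$. Its last value is at most $e^{(\bar\eps+1)j}W^\eta_\tau$.

Proposition \ref{prop:W} therefore follows from the case $d=N$ of the next statement.

\medskip
\noindent{\bf G($d$).} \emph{For every nearly reversible allocation with any number of classes, every traffic with bounded sizes and every $\eta$, there are $b$ and $j$ such that a configuration is $(\eta,j)$-good whenever at most $d$ classes have fewer than $b$ flows.}
\medskip

G($0$) holds with $j=1$, by (\ref{eq:nr}). The induction step rests on the following lemma.

\begin{lemma}\label{lem:frozen}
Assume G($d-1$). For a nondegenerate nearly reversible allocation with $d$ classes and bounded sizes, $\sup_k\E_0W^\eta_{T_k}=\infty$ for every $\eta$. No stability assumption is made.
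\end{lemma}

\bp
Suppose on the contrary that
\begin{equation}\label{eq:contra}
\E_0\,e^{\Sigma_{T_k}}\le Ce^{-\eta k}\qquad\text{for all }k .
\end{equation}
By (\ref{eq:log}) applied to the largest class, the total service rate is bounded below off the origin. So there is $h$ such that, without arrivals, any $n$ flows leave within time $hn$.

\paragraph{First step: $R(x)\ge-o(|x|)$.}
Otherwise there are $\alpha>0$ and states $x$, with $n=|x|$ arbitrarily large, such that $R(x)\le-\alpha n$. Let $g(z)=\sum_{k\ge1}\E_zW^{\eta/2}_{T_k}$. By (\ref{eq:contra}), $g(0)<\infty$. The Markov property and (\ref{eq:rev}) give, for $t=hn$,
$$g(0)\ge\E_0\big[e^{\Sigma_t}g(Z_t);X_t=x\big]=e^{-R(x)}\,\E_x\big[g(\check Z_0);X_t=0\big]\ge e^{-|\lambda|hn}\int g\,d\nu_x .$$
Fix an integer $M\ge4(|\lambda|h+1)/\eta$, and then $0<\eta'<\min(\eta/4,\alpha/M)$. The last display shows that $\E_xW^{\eta'}_{T_{Mn}}\le g(0)e^{-n}$.

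Take $b$ from G($d-1$) for $\eta'$. Let $\tau$ be the hitting time of the finite set $\{\max_ix_i<b\}$. By (\ref{eq:concat}), $\E_xW^{\eta'}_{\tau\wedge T_{Mn}}$ is bounded below by a positive constant. On the other hand, by (\ref{eq:ret}) it is at most
$$g(0)e^{-n}+Cn^2e^{\eta'Mn-\alpha n}+e^{(\bar\eps+1)Mn}\,\PP_x(T_{Mn}>n^2).$$
All three terms tend to $0$, the last because its event requires fewer than $Mn$ arrivals in time $n^2$. This is a contradiction.

\paragraph{Second step: returns to the empty state.}
Multiply the arrival rates by $e^{-\theta}$, where $0<\theta<1/2$. This replaces $R(x)$ by $R(x)+\theta|x|$, which is at least $\theta|x|/2-C$ by the first step. Apply (\ref{eq:m1}) to the thinned traffic, from the empty state, with $n=\lceil4|\lambda|t\rceil$ and $\tau=t\wedge T_n$. It shows that the event $\{|X_t|\le\theta t,\ J_t\ge|\lambda|t/2\}$ has probability tending to $1$ as $t\to\infty$.

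On $[0,t]$, the original law has density at least $e^{-|\lambda|\theta t}$ with respect to the thinned one. Forbid arrivals between $t$ and $s=t+h\theta t$. For $t$ large we obtain, under the original law,
$$\PP_0\big(X_s=0,\ J_s\ge|\lambda|t/2\big)\ge\tfrac12e^{-|\lambda|\theta(1+h)t}.$$
By (\ref{eq:rev}), the left side equals $\E_0[e^{\Sigma_s};X_s=0,J_s\ge|\lambda|t/2]$. By (\ref{eq:contra}), this is at most $Ce^{-\eta|\lambda|t/2}$. Taking $\theta$ small gives a contradiction.
\ep

\noindent{\bf Proof of Proposition \ref{prop:W}.}
Assume G($d-1$), and suppose that G($d$) fails for some allocation, traffic and $\eta$. For each $m$ there is then a configuration $z^m$ that is not $(\eta,m)$-good and in which at most $d$ classes have fewer than $m$ flows. We show that, along a subsequence, $z^m$ is $(\eta,j)$-good for a fixed $j$, which is a contradiction.

Passing to a subsequence, we may write the numbers of flows in $z^m$ as $(x_S,y^m)$. Here $x_S$ is a fixed vector indexed by a set $S$ of classes, and every coordinate of $y^m$ tends to infinity. We have $|S|\le d$, and $|S|=d$ by G($d-1$). We may also assume that, for $i\in S$, the functions $\phi_i(\cdot,y^m)$ and $\eps_i(\cdot,y^m)$ converge pointwise, to $\phi_i^\infty$ and $\eps_i^\infty$.

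These limits do not change if $y^m$ is shifted by a bounded amount. For $\phi_i$ this is (\ref{eq:nr}). For $\eps_i$ we use in addition that the mixed difference of $P$ in the directions $i\in S$ and $l\notin S$ is a difference of two neighbouring values of $\log\phi_l-\eps_l$, and so tends to $0$.

During a bounded number of jumps, each jump outside $S$ contributes $o(1)$ to $\Sigma$. For $m$ large it therefore does not decrease $W^{\eta/2}$.

\paragraph{First case: $\inf_{s\ge1,\,i\in S}\phi_i^\infty(se_i)>0$.}
Then $\phi^\infty$ is nondegenerate and nearly reversible, with potential $\lim_m\big(P(\cdot,y^m)-P(0,y^m)\big)$. Choose $t_0$ so that, without arrivals, $x_S$ flows of size at most $K$ leave by time $t_0$ whenever their speeds are at least half those given by $\phi^\infty$.

Start the limit network empty at time $t_0$, and feed it with the later arrivals of the classes in $S$. Let $W_\infty$ be the value of its functional $W^\eta$ at its $k$th jump. By Lemma \ref{lem:frozen} we can choose $k$ so that
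$$\E W_\infty\ge2\exp\big(|\lambda|t_0+\bar\eps|x_S|\big).$$
Choose $j$ with $\eta j/2\ge(2\bar\eps+1)k$. In the network started from $z^m$, let $\theta$ be the earlier of $T_j$ and the $k$th jump of the classes in $S$ after $t_0$. We work on the event that these classes have no arrival before $t_0$.

If $\theta=T_j$, then for $m$ large
$$W^\eta_\theta\ge\exp\big(\eta j/2-\bar\eps(k+|x_S|)\big)\ge e^{-\bar\eps|x_S|}W_\infty .$$
If $\theta<T_j$, the classes in $S$ are empty at $t_0$, and until $\theta$ their speeds are those of $\phi^\infty$ up to a factor $1+o(1)$. Almost surely the limit network has no simultaneous events. By induction over its first $k$ jumps, the same jumps then occur in the same order for $m$ large, at times that converge.

In either situation $\liminf_mW^\eta_\theta\ge e^{-\bar\eps|x_S|}W_\infty$. Fatou's lemma gives $\liminf_m\E_{z^m}W^\eta_\theta\ge2$.

\paragraph{Second case: $\inf_s\phi_i^\infty(se_i)=0$ for some $i\in S$.}
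By (\ref{eq:reg}), $\phi_i^\infty$ either vanishes identically or is positive on $\{x_i>0\}$. So $\liminf_{s\to\infty}\phi^\infty_i(se_i)=0$. We fill class $i$, which then stays large for many jumps.

Take $b,j$ from G($d-1$) for $\eta/2$, and put $c'=e^{-(\bar\eps+1)j}$. Fix $\sigma_0>0$ with $F_i([\sigma_0,K])>0$, and an upper bound $\bar\phi$ for $\phi_i$. Let $M$ and $s\ge\max(|x_S|,2Kb/\sigma_0)$ be integers, to be chosen in this order. Put $\theta=T_{Ms}$ and $t_1=\sigma_0s/(4\bar\phi)$.

Let $E$ be the event that exactly $s$ flows arrive in $[0,t_1]$, all of class $i$ and of size at least $\sigma_0$. On $E$ the classes in $S$ make at most $3s$ jumps before $t_1$. So there is $C_0$, independent of $M$ and $s$, such that for $m$ large
$$\PP(E)\ge e^{-C_0s},\qquad W^{\eta/2}_{\theta\wedge t_1}\ge e^{-C_0s}\ \text{ on }E .$$
Fix $M>4C_0/\eta$.

On $E\cap\{\theta>t_1\}$, class $i$ holds at least $3\sigma_0s/4$ units of work at time $t_1$. Let $\theta'$ be the first later time at which it holds $\sigma_0s/2$. On $[t_1,\theta\wedge\theta')$ we have $X_i\ge\sigma_0s/(2K)\ge b$, so the configuration is $(\eta/2,j)$-good. By (\ref{eq:concat}), the conditional mean of $W^{\eta/2}_{\theta\wedge\theta'}/W^{\eta/2}_{t_1}$ given the past at $t_1$ is at least $c'$.

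On the same interval, (\ref{eq:reg}) gives $\phi_i(X)\le C_M\,\phi_i(se_i,y^m)$, with $C_M$ independent of $s$. Hence $\theta'<\theta$ requires fewer than $Ms$ arrivals during a time
$$\frac{\sigma_0s}{4C_M\,\phi_i(se_i,y^m)} .$$
Choose $s$ large with $\phi_i^\infty(se_i)$ small, and then $m$ large. This time is then an arbitrarily large multiple of $s$, so the event has conditional probability at most $\frac12c'e^{-(\bar\eps+1)Ms}$. It thus contributes at most $c'/2$ to the conditional mean. We conclude that, for such $s$ and $m$,
$$\E_{z^m}W^\eta_\theta=e^{\eta Ms/2}\,\E_{z^m}W^{\eta/2}_\theta\ge\tfrac12c'e^{(\eta M/2-2C_0)s}\ge1 .$$
This proves G($d$).
\ep

\subsection{The lower bound}

\noindent{\bf Proof of Theorem \ref{th:main}(a): lower bound.}
Consider first the $K$-truncated network of Section \ref{sec:upper}, with $K<\infty$. Let $\tau$ be as in Lemma \ref{lem:drain}, and put $n=|x|$. The event $\{\tau>t\}$ is invariant under reversal of $[0,t]$. By (\ref{eq:rev}) and Lemma \ref{lem:drain},
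$$\E_x[e^{\Sigma_t};\tau>t]\le e^{R^K(x)}\sum_ye^{-R^K(y)}\,\PP_y(\tau>t)\le Ce^{R^K(x)-c_2t/K}.$$
Choose $t=C_2Kn$, with $C_2$ independent of $K$, so that the right side is at most $Ce^{-n}$. By Proposition \ref{prop:W} and (\ref{eq:J}), there is $A$ such that for every $\eta$,
$$c_\eta\le\E_xW^\eta_{\tau\wedge t}\le e^{-n}+e^{\eta An}\big(Ce^{-n}+\E_x[e^{\Sigma_\tau};\tau\le t]\big).$$
Since $\eta$ is arbitrary, $\E_x[e^{\Sigma_\tau};\tau\le t]\ge e^{-o(n)}$. By (\ref{eq:ret}) there is a time $s\le t+C$ at which the truncated network, started empty, is in state $x$ with probability at least $e^{-R^K(x)-o(n)}$.

The original network coincides with the truncated one on $[0,s]$ if no flow larger than $K$ arrives, and this event is independent of the truncated network. For the original network, $\pi(x)\ge\pi(0)\PP_0(X_s=x)$. Hence
$$\log\pi(x)\ge-R^K(x)-C_2\,n\sum_i\lambda_i\,KF_i((K,\infty))-o(n).$$
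As $K\to\infty$, we have $KF_i((K,\infty))\to0$ because $F_i$ has finite mean. Also $(R^K(x)-R(x))/|x|\to0$ uniformly in $x$. Thus $\log\pi(x)\ge-R(x)-o(|x|)$.
\ep

\section{Allocations with insensitive large deviations}\label{sec:nec}

In this section $\phi$ is regular, and Definition \ref{def:ins} holds at the load $\rho$ for exponential sizes. For small $\rho$, the stability and decay required there are automatic. Indeed $|\phi|$ is bounded below off the origin by (\ref{eq:log}), so a small exponential of the expected workload is a Lyapunov function.

With mean sizes $1/\mu_i$, the process $X$ is Markov, with generator
\begin{equation}\label{eq:gen}
\Delta f(x)=\sum_i\mu_i\Big(\rho_i\big(f(x+e_i)-f(x)\big)+\phi_i(x)\big(f(x-e_i)-f(x)\big)\Big).
\end{equation}
The total jump rate is bounded. The balance equations and (\ref{eq:log}) therefore give
$$|\log\pi(x)-\log\pi(x-e_i)|\le C\log(e|x|/x_i),$$
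and in particular $-\log\pi(x)\le C(1+|x|)$. By the Arzel\`a--Ascoli argument, any sequence $n\to\infty$ has a subsequence along which
\begin{equation}\label{eq:V}
-\frac1n\log\pi(\lfloor nx\rfloor)\longrightarrow V(x)\qquad\text{locally uniformly on }\R_+^N .
\end{equation}
The limit $V$ is continuous, and locally Lipschitz in $x_i$ where $x_i>0$. By assumption $V(x)\ge c|x|$ for some $c>0$, and (\ref{eq:V}) holds with the same subsequence and the same $V$ for every $\mu$. The freedom to choose $\mu$ lets us examine one class at a time.

\begin{lemma}\label{lem:line}
Let $x\in\R_+^N$, and let $g$ be $C^1$ near $0$, with $s=g'(0)$. Suppose that $V(x+te_i)-g(t)$ has a local minimum over $t\ge-x_i$ at $t=0$. Then there is no neighbourhood of $x$ in $\R_+^N$ on which
$$h(y)=(e^s-1)\big(\rho_i-e^{-s}\phi_i(y)\big)$$
has constant sign and is bounded away from $0$. In particular, if $x_i>0$, then $s=0$ or $s=\log(\phi_i(x)/\rho_i)$.
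\end{lemma}

\bp
Suppose there is such a neighbourhood. Let $U=\{y\ge0:\|y-x\|_\infty\le r\}$, and let $\partial U$ be the part of $U$ where $\|y-x\|_\infty=r$. Set
$$\Phi(y)=g(y_i-x_i)-(y_i-x_i)^2-L\sum_{j\ne i}(y_j-x_j)^2 .$$
Choose $r$ so small that the local minimum is a minimum for $|t|\le r$, and that
$$\rho_i(e^{\partial_i\Phi}-1)+\phi_i\,(e^{-\partial_i\Phi}-1)$$
has constant sign and modulus at least some $h_0>0$ on $U$. By compactness we can then choose $L$ so that $\min_{\partial U}(V-\Phi)>(V-\Phi)(x)$.

The function $f(y)=e^{n\Phi(y/n)}1_U(y/n)$ has finite support in $\Z_+^N$, so $\sum_y\pi(y)\Delta f(y)=0$. Take $\mu_i=1$, and the other $\mu_j$ small but fixed. For $n$ large, $\Delta f$ has constant sign and $|\Delta f|\ge h_0f/2$ at all points of $nU$ that are more than one step away from $n\,\partial U$.

By (\ref{eq:V}), these points contribute at least $e^{-n(V-\Phi)(x)-o(n)}$ in modulus. The remaining points contribute at most $e^{-n\min_{\partial U}(V-\Phi)+o(n)}$. So the sum cannot vanish. The last assertion follows because $\phi_i$ is continuous where $x_i>0$.
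\ep

\noindent{\bf Proof of Theorem \ref{th:main}(b).}
Let $x\in(0,\infty)^N$ be a point at which $\partial_iV$ exists. A continuous function of one variable can be touched from below by a $C^1$ function at any point where it is differentiable. Lemma \ref{lem:line} therefore gives
\begin{equation}\label{eq:alt}
\partial_iV(x)\in\big\{0,\ \log(\phi_i(x)/\rho_i)\big\}.
\end{equation}
We claim that the value $0$ is impossible if
\begin{equation}\label{eq:half}
\inf_{t\ge0}\phi_i(x+te_i)>\rho_i .
\end{equation}
Choose $s\in(0,c)$ with $\rho_ie^s$ below this infimum. If $\partial_iV(x)=0$, then $V(x+te_i)-st$ has a negative derivative at $t=0$, and it tends to $+\infty$ with $t$. So it has a local minimum at some $t>0$, contrary to Lemma \ref{lem:line}.

Suppose that the hypothesis holds along a sequence of loads tending to $0$. Consider the convex cone $\{x:x_j>\delta|x|\text{ for all }j\}$. By (\ref{eq:log}), condition (\ref{eq:half}) holds throughout this cone, for all $i$, once the load is small. Then $\partial_iV=\log(\phi_i/\rho_i)$ almost everywhere on each segment of the cone parallel to $e_i$. Since $V$ is absolutely continuous there and $\phi_i$ is continuous, the equality holds everywhere in the cone. So $\log\phi$ is a gradient on the cone. These cones increase to $(0,\infty)^N$ as $\delta\to0$, and their potentials agree up to constants. Hence $\phi$ is gradient.

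Suppose now that the hypothesis holds at a single load and that $\phi_i$ is nondecreasing in $x_i$. It is again enough to show that the second value in (\ref{eq:alt}) is always taken. If $\phi_i(x)>\rho_i$, then (\ref{eq:half}) holds. If $\phi_i(x)=\rho_i$, the two values agree.

If $\phi_i(x)<\rho_i$ and $\partial_iV(x)=0$, choose $s<0$ with $\phi_i(x)<\rho_ie^s$. The minimum of $V(x+te_i)-st$ over $[-x_i,0]$ is attained at some $t_1<0$. For $y$ near $x+t_1e_i$, raising $y_i$ to $x_i$ does not decrease $\phi_i(y)$ and brings it close to $\phi_i(x)$. So $h$ is negative and bounded away from $0$ near $x+t_1e_i$, contrary to Lemma \ref{lem:line}.
\ep

The next result shows that the positivity assumption in Theorem \ref{th:main}(a) is necessary, apart from the boundary case.

\begin{proposition}\label{prop:pos}
If a regular gradient allocation is LD-insensitive at the load $\rho$, then $R\ge0$.
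\end{proposition}

\bp
Take exponential sizes, and suppose that $R$ is negative somewhere. Then
$$\alpha=\limsup_{|x|\to\infty}\frac{R(x)}{\log\pi(x)}\in(0,\infty).$$
Take a sequence $x^k$ along which the limit is attained and $x^k/|x^k|\to x^*$. Form $V$ along a subsequence of $n=|x^k|$. Then $V+R/\alpha\ge0$, with equality at $x^*$.

For each $i$ with $x_i^*>0$, apply Lemma \ref{lem:line} with $g(t)=-R(x^*+te_i)/\alpha$. By Proposition \ref{prop:grad}, $s=-\alpha^{-1}\log(\phi_i(x^*)/\rho_i)$. Both alternatives in the lemma force $\phi_i(x^*)=\rho_i$. Hence $R(x^*)=0$ and $V(x^*)=0$, which contradicts $V(x^*)\ge c$.
\ep

\section{Uniqueness and optimality of Proportional fairness}\label{sec:pf}

\noindent{\bf Proof of Theorem \ref{th:pf}.}
(a) PF is regular and LD-insensitive at all interior loads, by Proposition \ref{prop:pf} and Theorem \ref{th:main}(a).

Let $\phi$ be a regular allocation with values in $\C$ and the same property. It is gradient by Theorem \ref{th:main}(b). Proposition \ref{prop:pos} gives
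$$\sum_{i:\,x_i>0}x_i\log\phi_i(x)\ge\langle x,\log\rho\rangle$$
for all $x$ and all interior $\rho$. The interior of $\C$ is dense in $\C$, so $\phi(x)$ solves the optimization problem defining PF. The solution is unique on $\{i:x_i>0\}$ by strict concavity. Hence $\phi=\phi^{PF}$.

\medskip
(b) PF has exponent $\Gamma^*$ by Theorem \ref{th:main}(a). Given $\gamma>\Gamma^*$, we construct one traffic with load $\rho$ under which every policy has $\Gamma\le\gamma$.

Let $x^*$ attain the minimum defining $\Gamma^*$. Take a linear form supporting the norm at $x^*$, and keep its positive part. Since the norm is monotone, this gives $w\ge0$ with $\langle w,x^*\rangle=1$ and $\langle w,x\rangle\le\|x\|$ on $\R_+^N$. Multiply $w$ by a number in $(\Gamma^*,\gamma)$ and increase all its coordinates slightly. We obtain $\theta\in(0,\infty)^N$ with
$$\langle\theta,x^*\rangle>R(x^*),\qquad\langle\theta,x\rangle\le\gamma\|x\|\quad\text{on }\R_+^N .$$
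By the first inequality and the definition of PF, the vector $\xi^*=(\rho_ie^{\theta_i})_i$ lies outside $\C$. So there are a vector $a$ and a number $a_0>0$ such that $\langle a,\xi^*-\xi\rangle\ge a_0$ for all $\xi\in\C$. We may replace $a$ by its positive part, because $\C$ is closed under decreasing coordinates. We may then take all $a_i>0$, because $\C$ is compact.

Choose exponential sizes with $\mu_i=a_i/(1-e^{-\theta_i})$, and $\lambda_i=\mu_i\rho_i$. For $f(x)=e^{\langle\theta,x\rangle}$ and any policy $\phi$, formula (\ref{eq:gen}) gives
$$\Delta f(x)=f(x)\,\langle a,\xi^*-\phi(x)\rangle\ge a_0f(x).$$
Suppose the network is stable. If $f$ were $\pi$-integrable, then $\sum_x\pi(x)\Delta f(x)$ would vanish, since the rates are bounded. Therefore $\sum_x\pi(x)e^{\gamma\|x\|}=\infty$, which implies $\Gamma\le\gamma$.
\ep

\section{Conclusion}

Exact insensitivity requires $\log\phi$ to be a discrete gradient. For regular allocations, we have shown that insensitivity of the large deviations at small loads holds exactly when $\log\phi$ is an ordinary gradient. The rate function is then explicit at every load for which it is positive, under a first moment assumption on the sizes. On a convex capacity set, asking for this robustness at all interior loads leaves Proportional fairness as the only regular allocation, and this choice is also optimal for the worst-case overflow exponent.

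\end{document}
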